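\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\CLWE}{\mathrm{CLWE}}
\newcommand{\ii}{\mathrm{i}}

\title{Simple Hardness Proofs for Learning Intersections of Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tiegel proved that weakly learning an intersection of $k\le O(\sqrt N)$ halfspaces in $\R^N$ takes time $N^{\Omega(k/(\log k+\log\log N))}$ if worst-case lattice problems are exponentially hard. He also proved that statistical query (SQ) learners need accuracy $N^{-\Omega(k)}$ or exponentially many queries. We give short, elementary proofs of both theorems. They use no parallel pancakes, no high-degree polynomials and no moment matching.

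Both proofs rest on one instance, the parity of a sum of $k$ table entries. Such a sum has only $k$ odd values, and each is cut off by one halfspace. Filling the tables with the partial inner products of a continuous LWE secret gives the lattice bound. Filling them with random bits gives the SQ bound, by Hoeffding's inequality alone. In an appendix we show that the same reduction, with other features, improves the lattice bound to $N^{\Omega(k)}$ for $k\le N^{1/20}$.
\end{abstract}

\section{Introduction}

This paper is about the time needed to learn intersections of halfspaces from random examples. One halfspace can be learned in polynomial time by linear programming. For two halfspaces in $\R^N$, a running time of $2^{\tilde O(\sqrt N)}$ was reached only recently~\cite{APS26}. Lower bounds therefore try to show that the problem is hard with as few halfspaces as possible.

\begin{definition}
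We call the law of a random pair $(x,y)\in\R^N\times\{\pm1\}$ an \emph{intersection of $k$ halfspaces} if there are at most $k$ nonzero vectors $w_j$ such that $y=+1$ exactly when all $\ip{w_j,x}$ are positive. The law of $x$ is unrestricted.
\end{definition}

A \emph{$T$-learner} receives independent examples from any such distribution and runs in time $T$. With probability at least $2/3$ it must return a hypothesis $h$ that can be evaluated in time $T$ and has error $\Pr[h(x)\ne y]\le \frac12-\frac1T$. Nothing else is required of $h$, so the learner is both weak and improper. Reading an example takes $N$ steps, so $T\ge N$. An advantage of $T^{-O(1)}$ over guessing is covered by replacing $T$ with a power of $T$.

\paragraph{Previous hardness results}
Klivans and Sherstov~\cite{KS09} derived hardness for $N^\varepsilon$ halfspaces from lattice problems. Hardness for $\omega(\log N)$ halfspaces follows from an assumption on refuting random formulas~\cite{DS16}, and hardness for $\omega(1)$ halfspaces follows from local pseudorandom generators~\cite{DV21}. Unconditional SQ bounds go back to~\cite{KS07}. Tiegel~\cite{Tie26} reached $\omega(\log\log N)$ halfspaces under lattice assumptions and $\omega(1)$ halfspaces in the SQ model. These are the two results we reprove.

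\paragraph{Hardness assumption, SQ model and main results}
For a full-rank lattice $L\subset\R^n$, let $\lambda_i(L)$ be the least radius of a centered ball that contains $i$ linearly independent points of $L$. The problem $\mathrm{GapSVP}_\alpha$ is to tell $\lambda_1(L)\le d$ from $\lambda_1(L)>\alpha d$, given $L$ and $d$. The problem $\mathrm{SIVP}_\alpha$ is to find $n$ linearly independent points of $L$ of length at most $\alpha\lambda_n(L)$. Our assumption is the one made in~\cite{Tie26}.

\begin{assumption}\label{ass}
For every $\alpha=\poly(n)$, neither $\mathrm{GapSVP}_\alpha$ nor $\mathrm{SIVP}_\alpha$ has a $2^{o(n)}$-time quantum algorithm.
\end{assumption}

An SQ algorithm of \emph{accuracy} $\tau$ sees no examples. It submits functions $\phi\colon\R^N\times\{\pm1\}\to[-1,1]$, adaptively, and for each one it is told a number within $\tau$ of $\E\,\phi(x,y)$.

\begin{theorem}[\cite{Tie26}; full version in Theorem~\ref{thm:full}]\label{thm:crypto}
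Let $k\le O(\sqrt N)$. Under Assumption~\ref{ass}, intersections of $k$ halfspaces in $\R^N$ have no $T$-learner with $T=N^{o(k/(\log k+\log\log N))}$.
\end{theorem}

\begin{theorem}[\cite{Tie26}, with explicit constants]\label{thm:sq}
Let $N$ be large, $k\le N^{1/10}$ and $\tau\ge N^{-k/12}$. Suppose that an SQ algorithm of accuracy $\tau$ learns every intersection of $k$ halfspaces in $\R^N$ to error below $\frac12-\frac\tau2$, with probability at least $2/3$. Then it makes $2^{\Omega(N^{1/6})}$ queries.
\end{theorem}

Our contribution is the proofs of these theorems, in Sections~\ref{sec:prelim}--\ref{sec:sq}. The simpler reduction also leads to a sharper bound, which to our knowledge is new. We prove it in Appendix~\ref{app}, and nothing else depends on it.

\begin{theorem}\label{thm:sharp}
Let $k\le N^{1/20}$. Under Assumption~\ref{ass}, intersections of $k$ halfspaces in $\R^N$ have no $T$-learner with $T=N^{o(k)}$.
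\end{theorem}

\paragraph{Future work}
In our instances a negative example violates exactly one halfspace. The label is then the sign of a product of $k$ linear forms, which can be learned in time $N^{O(k)}$. Tiegel's instances have the same limitation. A superpolynomial bound for a fixed $k$ will need a different idea.

\subsection{More on Previous Results}

Several of our ingredients are borrowed. Klivans and Sherstov~\cite{KS09} wrote decryption in Regev's cryptosystem~\cite{Reg09} as an intersection of quadratic inequalities, one for each period of an inner product, and then linearized them. Lemma~\ref{lem:parity} is this device, and our treatment of large $k$ is their argument applied to continuous LWE. From~\cite{Tie26} we keep continuous LWE as the starting point, together with the standard train-and-test distinguisher.

Cutting an LWE sample into blocks and tabulating each block has been used for other problems. Gupte, Vafa and Vaikuntanathan~\cite{GVV24} do so for sparse linear regression. The closest use is by Vardi~\cite{Var26}, who tabulates all candidate blocks of the secret so that decryption becomes a junta. For halfspaces he deduces hardness of intersections of $2^\kappa$ halfspaces that are $\kappa$-sparse, where $\kappa=\omega(\log\log N\log\log\log N)$. Our tables are indexed by blocks of the sample, and their purpose is to shrink the range of the inner product.

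Patel and Vempala~\cite[Appendix A]{PV26} give a short SQ bound for $\sqrt N$ halfspaces by writing sparse parities as intersections of quadratics. That family has only $N^{O(k)}$ members, so for small $k$ it cannot force the $2^{N^{\Omega(1)}}$ queries of Theorem~\ref{thm:sq}. We use a dense parity on sparse inputs instead. This is planted $k$-XOR, whose SQ hardness is well known~\cite{FPV15}, and we prove the estimate we need directly. Encoding constraints by indicator vectors is also the approach of~\cite{DS16,DV21}.

Finally, \cite{PV26} quote Tiegel's bound as $N^{\Omega(k/\log k)}$, and his construction appears to give this when monomials are counted without repetition. That would already cover $k=\omega(1)$. We therefore claim only the exponent $k$ in Theorem~\ref{thm:sharp} as new. Its proof uses random Fourier features~\cite{RR07}, with exponential weights like those of~\cite{CLD21}. Cosines of continuous LWE inner products appear earlier in~\cite{SZB21}.

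\section{Technical Overview}

\paragraph{Parities with a short range}
An integer $t\in[0,2k]$ is even if and only if $(t-j)^2>\frac14$ for $j=1,3,\dots,2k-1$. If $t$ is a linear form in $M$ variables, these conditions are $k$ halfspaces in $(M+1)^2$ variables. So we look for a linear form whose range is short and whose parity is hard to predict.

\paragraph{Lower bound based on Assumption~\ref{ass}}
A continuous LWE sample consists of $a\in\R^n$ and a number $b\in[0,1)$ that is close, modulo $1$, to a secret linear form in $a$. We remove the leading bit of $b$ and use it as the label. Up to small noise, this bit is the parity of a secret linear form in the remaining data. The range of that form has length $O(n)$, which is short enough only when $k$ is of order $n$.

For smaller $k$, we round the data to $\poly(n)$ values per coordinate, cut it into $k$ blocks, and replace each block by the indicator vector of its value. Now \emph{every} function of a block is linear. In particular, so is the block's contribution to the form \emph{reduced modulo $2$}. The reduced contributions have the same total parity, and their sum lies in $[0,2k)$. The price is a dimension of $N=n^{O(n/k)}$, which allows
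\[
n\approx\frac{k\log N}{\log n}\approx\frac{k\log N}{\log k+\log\log N}.
\]
Hardness $2^{\Omega(n)}$ is then the bound of Theorem~\ref{thm:crypto}.

\paragraph{SQ lower bound}
Now take $k$ tables of $q$ random bits each. The correlation of a query with the label is an average over $k$ indices. Averaging out one index against its random signs gains a factor $q^{-1/4}$, except with exponentially small probability. Doing this $k$ times gains $q^{-k/4}$.

\paragraph{Comparison to~\cite{Tie26}}
Tiegel's reduction first turns continuous LWE into two interlaced families of truncated Gaussian pancakes, by a theorem of~\cite{Tie23}. It then discards the outer pancakes by a total variation argument, and separates the rest with polynomials of degree $\Theta(n/k)$. His SQ bound uses a second pancake construction based on Hermite roots, estimates of its moments and $\chi^2$-divergence, and a general SQ theorem for approximately matching moments. The proofs below need none of these steps.

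\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
Logarithms are binary, $N\ge4$, and $\norm\cdot$ is the Euclidean norm. As in~\cite{Tie26}, algorithms compute with real numbers. We pad vectors with zeros when their dimension is below $N$. We write
\[
\Lambda=\frac{k\log N}{\log k+\log\log N}.
\]

\paragraph{Margin}
Scale an intersection of halfspaces so that $\sup\norm x=1$ over its examples. Its \emph{margin} is the infimum of the distances from examples to the bounding hyperplanes. Its \emph{separation} is the infimum of the distances between examples with opposite labels. The separation is at least the margin.

\paragraph{Continuous LWE}
Fix a noise level $\beta$ with $1/\poly(n)\le\beta\le1/\sqrt n$.

\begin{definition}
In the problem $\CLWE_n$ we receive independent samples $(a,b)\in\R^n\times[0,1)$ with $a\sim\mathcal N(0,\frac1{2\pi}I_n)$, and must tell two cases apart. In the \emph{null} case, $b$ is uniform and independent of $a$. In the \emph{planted} case,
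\[
b=\bigl(2\sqrt n\,\ip{w,a}+\eta\bigr)\bmod 1,
\]
where $w$ is a uniformly random unit vector shared by all samples and $\eta\sim\mathcal N(0,\frac{\beta^2}{2\pi})$ is fresh noise. The \emph{advantage} of a distinguisher is the difference between its acceptance probabilities in the two cases.
\end{definition}

\begin{fact}[{\cite[Corollary 3.2]{BRST21}, with $\gamma=2\sqrt n$}]\label{fact:clwe}
For some $\alpha=\tilde O(n/\beta)$, there is a polynomial-time quantum reduction from $\mathrm{GapSVP}_\alpha$ and $\mathrm{SIVP}_\alpha$ to $\CLWE_n$.
\end{fact}

We use this in the same form as~\cite{Tie26}: under Assumption~\ref{ass}, no $2^{o(n)}$-time distinguisher for $\CLWE_n$ has advantage $1/2$. Apart from standard tail bounds, it is the only outside result in our proofs.

\paragraph{Parities as intersections of halfspaces}
For $x\in\R^M$ let $\Psi(x)=(x,\sqrt k)^{\otimes2}\in\R^{(M+1)^2}$.

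\begin{lemma}\label{lem:parity}
Let $u\in\R^M$, and let $J\subset[-2k,2k]$ be a nonempty set of at most $k$ odd integers. Let $(x,y)$ be a random pair with $\norm x^2\le k$. Suppose that $\ip{u,x}$ is always within $\frac14$ of an integer $r$ that is even or lies in $J$, and that $y=(-1)^r$. Then the law of $(\Psi(x),y)$ is an intersection of $k$ halfspaces. It has margin $\Omega\bigl(1/(k\norm u^2+k^2)\bigr)$ and separation $\Omega\bigl(1/(\sqrt k\norm u)\bigr)$.
\end{lemma}

\begin{proof}
For $j\in J$ put $W_j=(u,-j/\sqrt k)^{\otimes2}-\frac1{4k}e_{M+1}^{\otimes2}$. Then
\[
\ip{W_j,\Psi(x)}=(\ip{u,x}-j)^2-\tfrac14 .
\]
This is at most $-\frac3{16}$ if $r=j$, and at least $\frac5{16}$ otherwise. So all these values are positive exactly when $r$ is even. The margin bound follows from $\norm{\Psi(x)}\le2k$ and $\norm{W_j}\le\norm u^2+4k+1$. If $x$ and $x'$ have opposite labels, then $|\ip{u,x-x'}|\ge\frac12$. Hence $\norm{\Psi(x)-\Psi(x')}\ge\sqrt k\norm{x-x'}\ge\sqrt k/(2\norm u)$, which gives the separation.
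\end{proof}

\section{Hardness Under Lattice Assumptions}\label{sec:crypto}

We prove Theorem~\ref{thm:crypto} in the following quantitative form.

\begin{theorem}\label{thm:full}
For every $C\ge1$ there are $c>0$ and $n_0$ with the following property. Let $k\le C\sqrt N$, $n_0\le n\le c\Lambda$ and $T\le2^{cn}$. Then a $T$-learner for intersections of $k$ halfspaces in $\R^N$ gives a $\poly(T)$-time distinguisher for $\CLWE_n$ with advantage at least $1/2$. The learner only has to succeed on instances with margin $\Omega(\min\{N^{-1/2},k^{-2}\})$ and separation $\Omega(N^{-1/2})$.
\end{theorem}

To recover the general time bound of~\cite{Tie26}, let $0\le\delta<1$ and suppose that
\[
T=N^{o\left(\frac{k^{1-\delta}}{(\log k+\log\log N)^{1-\delta}\log^\delta N}\right)}=2^{o(\Lambda^{1-\delta})}.
\]
Taking $n=\lfloor c\Lambda\rfloor$ solves $\CLWE_n$ in time $2^{o(n^{1-\delta})}$.\footnote{In asymptotic statements we take $k(N)$ to be efficiently computable with $k(N+1)=O(k(N))$. Then every large $n$ is covered, because the least $N$ with $c\Lambda\ge n$ has $\Lambda=O(n)$. Without the growth condition one obtains infinitely many $n$.} The case $\delta=0$ and Fact~\ref{fact:clwe} give Theorem~\ref{thm:crypto}.

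Tiegel also states a margin of $\Omega((N\Lambda)^{-1/2})$. The quantity his proof estimates is the separation, and Theorem~\ref{thm:full} improves that estimate for all $k$. Since $\Lambda\ge k$ for large $N$, the theorem also gives his bound for the margin itself when $k\le N^{1/3}$. We do not claim this for larger $k$, and for $k\ge N^{1/3+\varepsilon}$ no hard instance can have such a margin. Indeed, Klivans and Servedio~\cite{KSe08} learn instances of margin $\rho$ in time $\poly(N)\exp(\rho^{-1/2}\log^{O(1)}(k/\rho))$, which would then be $2^{o(\Lambda)}$.

\begin{proof}[Proof of Theorem~\ref{thm:full}]
We take $c\le1/(60C)$ small enough, and then $n_0$ large enough. Since $n\le\Lambda\le C\sqrt N\log N$, this also makes $N$ large.

\paragraph{The reduction}
Given a sample $(a,b)$, write $2b=\sigma+b'$ with $\sigma\in\{0,1\}$ and $b'\in[0,1)$. Set
\[
z=(a,b')\in\R^{n+1},\qquad y=(-1)^\sigma .
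\]
In the null case, $y$ is a uniform sign independent of $z$. In the planted case, the vector $v=(4\sqrt n\,w,-1)$ satisfies
\[
\ip{v,z}\equiv 2b-2\eta-b'=\sigma-2\eta\pmod 2 .
\]
Call a planted sample \emph{good} if $|\eta|\le\frac1{16}$ and $\norm z\le\sqrt n$. For a good sample,
\begin{equation}\label{eq:parity}
\ip{v,z}\text{ is within }\tfrac18\text{ of an integer $r$ with }y=(-1)^r .
\end{equation}
The variance of $\eta$ is at most $\frac1{2\pi n}$, and $\E\norm a^2=\frac n{2\pi}$. By Gaussian tail bounds, a sample is bad with probability at most $2^{-c_0n}$ for an absolute constant $c_0\in(0,1)$.

Below we construct a $\poly(N)$-time map $\Phi\colon\R^{n+1}\to\R^N$ that does not depend on $w$ and has this property:
\begin{equation}\label{eq:goal}
\text{for each $w$, the law of $(\Phi(z),y)$ on good samples is an intersection of $k$ halfspaces.}
\end{equation}
Given $\Phi$, we run the learner on $T$ pairs $(\Phi(z),y)$ and test its hypothesis on $100T^2$ fresh pairs. If the learner or an evaluation exceeds $T$ steps, we stop it and predict $+1$. We accept if the test error is below $\frac12-\frac1{2T}$. This takes time $\poly(T)$, because $N\le T$.

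By Chebyshev's inequality, the test error differs from the true error by $\frac1{2T}$ or more with probability at most $0.01$. In the null case the true error is $\frac12$, so we accept with probability at most $0.01$. In the planted case, some sample is bad with probability at most $101T^2\,2^{-c_0n}\le0.01$, provided $c\le c_0/3$. Conditioned on $w$ and on all samples being good, the pairs are independent draws from the law in~\eqref{eq:goal}. So we accept with probability at least $\frac23-0.02$, and the advantage exceeds $\frac12$.

\paragraph{The map $\Phi$ for $k\le N^{1/10}$}
Let $\ell=\lfloor n/k\rfloor+1$. Pad $z$ and $v$ with zeros to length $k\ell$, and cut them into blocks $z_1,\dots,z_k$ and $v_1,\dots,v_k$ of length $\ell$. Let $G$ consist of $n^2$ equally spaced points from $-\sqrt n$ to $\sqrt n$. Round each coordinate of $z$ to the nearest point of $G$, and call the result $\hat z$. Since $\norm v_1\le4n+1$, a good sample satisfies
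\begin{equation}\label{eq:round}
|\ip{v,z-\hat z}|\le(4n+1)\frac{\sqrt n}{n^2-1}\le\frac18 .
\end{equation}
Define two vectors indexed by the pairs $(i,g)\in[k]\times G^\ell$:
\[
x_{i,g}=\mathbf 1[\hat z_i=g],\qquad u_{i,g}=\ip{v_i,g}\bmod2\ \in[0,2).
\]
The vector $x$ is computed from $z$ alone and has exactly $k$ ones. The sum $\ip{u,x}=\sum_i u_{i,\hat z_i}$ lies in $[0,2k)$ and is congruent to $\ip{v,\hat z}$ modulo $2$. By~\eqref{eq:parity} and~\eqref{eq:round}, Lemma~\ref{lem:parity} applies with $J=\{1,3,\dots,2k-1\}$. We take $\Phi(z)=\Psi(x)$.

It remains to bound the dimension. From $n\le k\log N$ we get $\log n\le\log k+\log\log N$, so $n\le c\Lambda$ gives $n\log n\le ck\log N$. The number of coordinates of $x$ is therefore
\[
M=kn^{2\ell}\le kn^2\cdot2^{2n\log n/k}\le k^3\log^2N\cdot N^{2c}\le N^{2/5}.
\]
Hence $(M+1)^2\le N$, and~\eqref{eq:goal} holds.

\paragraph{The map $\Phi$ for $k>N^{1/10}$}
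Here no tables are needed. We have $\Lambda\le10k$, so $6n\le k/C\le\min\{k,\sqrt N\}$. Since $\norm v\le5\sqrt n$, a good sample has $|\ip{v,z}|\le5n$, and also $\norm z^2\le k$. Apply Lemma~\ref{lem:parity} with $x=z$, $u=v$, and $J$ the set of odd integers in $[-5n,5n]$, of which there are at most $5n+1\le k$. The map $\Phi(z)=\Psi(z)$ has $(n+2)^2\le N$ coordinates, so~\eqref{eq:goal} holds again.

\paragraph{Margin}
In the first case $\norm u^2\le4M$, so Lemma~\ref{lem:parity} gives margin, and hence separation, $\Omega(1/(kM))=\Omega(N^{-1/2})$. In the second case $\norm u^2\le5k$, so it gives margin $\Omega(k^{-2})$ and separation $\Omega(1/k)=\Omega(N^{-1/2})$.
\end{proof}

\section{SQ Hardness}\label{sec:sq}

We now prove Theorem~\ref{thm:sq}, using the table instance with random entries. Let $q=\lceil N^{1/3}\rceil$, and draw the secret $u\in\{0,1\}^{[k]\times[q]}$ uniformly. To produce an example, draw $g\in[q]^k$ uniformly and set
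\[
x_{i,j}=\mathbf 1[g_i=j],\qquad y=(-1)^{\ip{u,x}}=\prod_{i=1}^k(-1)^{u_{i,g_i}} .
\]
Let $D_u$ be the law of $(\Psi(x),y)$. Since $(kq+1)^2\le N$, Lemma~\ref{lem:parity} shows that $D_u$ is an intersection of $k$ halfspaces in $\R^N$. The law of $\Psi(x)$ does not depend on $u$.

\begin{lemma}\label{lem:corr}
Fix $f\colon[q]^k\to[-1,1]$. Then $|\E_g[f(g)\,y]|\le q^{-k/4}$, except with probability at most $p=2kq^k\exp(-\sqrt q/2)$ over $u$.
\end{lemma}

\begin{proof}
Put $f_0=f$ and
\[
f_i(g_{i+1},\dots,g_k)=\frac1q\sum_{j=1}^q(-1)^{u_{i,j}}f_{i-1}(j,g_{i+1},\dots,g_k),
\]
so that $f_k=\E_g[f(g)\,y]$. Fix the first $i-1$ rows of $u$. Each value of $f_i$ is then an average of $q$ independent centered variables bounded by $\norm{f_{i-1}}_\infty$. By Hoeffding's inequality, its absolute value exceeds $q^{-1/4}\norm{f_{i-1}}_\infty$ with probability at most $2\exp(-\sqrt q/2)$. There are at most $kq^k$ values in all. So, except with probability $p$, we have $\norm{f_i}_\infty\le q^{-1/4}\norm{f_{i-1}}_\infty$ for every $i$.
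\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
On our examples, a query has the form $\phi_0(g)+y\,\phi_1(g)$ with $|\phi_1|\le1$. Consider the oracle that answers $\E\,\phi_0$ whenever this is within $\tau$ of the truth, and answers truthfully otherwise.

Suppose that the learner makes at most $Q$ queries. Fix its coins and run it with the answers $\E\,\phi_0$ throughout. This produces at most $Q$ queries and a hypothesis $h$, none of which depends on $u$. Apply Lemma~\ref{lem:corr} to each $\phi_1$ and to $h$, viewed as a function of $g$, and note that $q^{-k/4}\le N^{-k/12}\le\tau$. Except with probability $(Q+1)p$ over $u$, the oracle for $D_u$ gives exactly these answers, and the error of $h$ is
\[
\tfrac12-\tfrac12\E[h\,y]\ge\tfrac12-\tfrac\tau2 .
\]
Averaging over the coins gives $(Q+1)p\ge\frac23$. Finally $\sqrt q\ge N^{1/6}$ and $k\log q=o(N^{1/6})$, so $p=2^{-\Omega(N^{1/6})}$.
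\end{proof}

\appendix

\section{Removing the Logarithms}\label{app}

The distinguisher of Section~\ref{sec:crypto} works with any map $\Phi$ that satisfies~\eqref{eq:goal}. Here we give a random map that accommodates a larger $n$. It winds the linear form around a circle, where the odd values are cut off by the sides of a regular $k$-gon.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $k\le N^{1/20}$, $n_0\le n\le ck\log N$ and $T\le2^{cn}$, with $c$ small and $n_0$ large. By Fact~\ref{fact:clwe}, it suffices to turn a $T$-learner into a $\poly(T)$-time distinguisher for $\CLWE_n$ with advantage $\frac12$. We keep $z$, $y$, $v$ and the notion of a good sample from Section~\ref{sec:crypto}.

\paragraph{The polygon}
Let $\zeta(z)=\exp(\ii\pi\ip{v,z}/k)$. For $j=1,3,\dots,2k-1$ define a real affine, $1$-Lipschitz function on $\mathbb C$ by
\[
P_j(\zeta)=\tfrac12\bigl(\cos\tfrac\pi{4k}+\cos\tfrac{3\pi}{4k}\bigr)-\operatorname{Re}\bigl(\zeta e^{-\ii\pi j/k}\bigr),
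\]
and put
\[
\Delta=\tfrac12\bigl(\cos\tfrac\pi{4k}-\cos\tfrac{3\pi}{4k}\bigr)=\sin\tfrac\pi{2k}\sin\tfrac\pi{4k}\ge\tfrac1{2k^2}\ge\tfrac12N^{-1/10}.
\]
Take a good sample, with $r$ as in~\eqref{eq:parity}. The distance from $\ip{v,z}-j$ to $2k\mathbb Z$ is at most $\frac14$ if $r\equiv j\pmod{2k}$, and at least $\frac34$ otherwise. So $P_j(\zeta(z))\le-\Delta$ in the first case and $P_j(\zeta(z))\ge\Delta$ in the second. It follows that
\begin{equation}\label{eq:polygon}
\text{if }|\tilde\zeta-\zeta(z)|<\Delta,\text{ then $y=+1$ exactly when all $P_j(\tilde\zeta)$ are positive.}
\end{equation}

\paragraph{The features}
Put $\xi=4z/\sqrt k$ and $\mu=\pi v/(4\sqrt k)$, so that $\zeta(z)=e^{\ii\ip{\mu,\xi}}$. For a good sample, $\norm\xi^2$ and $\norm\mu^2$ are at most $16n/k$, which is at most $0.02\ln N$ for small $c$. For $\omega\in\R^{n+1}$ define
\[
F_\omega(z)=e^{\ii\ip{\omega,\xi}+\norm\xi^2/2},\qquad W_\omega=e^{\ip{\omega,\mu}-\norm\mu^2/2}.
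\]
Let $L=\lfloor(N-1)/2\rfloor$. The distinguisher draws $\omega_1,\dots,\omega_L\sim\mathcal N(0,I_{n+1})$ once. The vector $\Phi(z)$ lists the constant $1$ and the real and imaginary parts of all $F_{\omega_l}(z)$.

\paragraph{The approximation}
Fix $w$ and a good sample, and let $\omega\sim\mathcal N(0,I)$. The weight $W_\omega$ is the density of $\mathcal N(\mu,I)$ with respect to $\mathcal N(0,I)$. The Gaussian characteristic function therefore gives $\E[W_\omega F_\omega(z)]=\zeta(z)$. Also $|F_\omega(z)|\le N^{0.01}$ and $\E W_\omega^2=e^{\norm\mu^2}\le N^{0.02}$. Set
\[
\tilde\zeta(z)=\frac1L\sum_{l=1}^L\min\{W_{\omega_l},N^{1/4}\}\,F_{\omega_l}(z).
\]
The cap lowers a weight $W$ by at most $W^2N^{-1/4}$, so $|\E\tilde\zeta(z)-\zeta(z)|\le N^{-0.22}$. Each summand has modulus at most $N^{0.26}$. Hoeffding's inequality, applied to the real and imaginary parts, gives
\[
\Pr\bigl[|\tilde\zeta(z)-\E\tilde\zeta(z)|>N^{-1/8}\bigr]\le4\exp\bigl(-\tfrac14LN^{-0.77}\bigr)\le4^{-n},
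\]
where we used $n\le N^{1/20}\log N$. For large $N$ we have $N^{-1/8}+N^{-0.22}<\Delta$.

By Markov's inequality, with probability at least $1-2^{-n}$ over the $\omega_l$, the good samples with $|\tilde\zeta(z)-\zeta(z)|\ge\Delta$ have probability at most $2^{-n}$. Declare these samples bad as well. Each $P_j(\tilde\zeta(z))$ is a linear function of $\Phi(z)$, so~\eqref{eq:polygon} now gives~\eqref{eq:goal}.

We finish with the distinguisher of Section~\ref{sec:crypto}. The null case is unchanged. In the planted case, some sample is bad with probability at most $101T^2(2^{-c_0n}+2^{-n})\le0.01$, and we lose a further $2^{-n}$ for the choice of the $\omega_l$. The advantage is at least $\frac23-0.03-2^{-n}>\frac12$.
\end{proof}

\end{document}
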